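\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mcrlb}{\mathrm{MCRLB}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\truevar}{\tilde{\sigma}^2}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{On the Misspecified Bound for the Pitch of Inharmonic Signals: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the formula of Elvander, Ding, and Jakobsson for the large-sample misspecified Cram\'er-Rao lower bound on the pitch of an inharmonic signal. Differentiating the best harmonic fit with respect to the pitch yields an exact expression that already has the shape of the asymptotic one. Its terms are then evaluated using a single estimate for geometric sums. The entries of the information matrices are never computed, and the argument supplies a rate for the remainder.
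\end{abstract}

\section{Introduction}
Sums of harmonically related sinusoids are the standard model for voiced speech and musical tones \cite{ChristensenJ09}, although the measured frequencies are seldom exact multiples of a fundamental. The accuracy of a pitch estimator that ignores these deviations may be studied using the misspecified Cram\'er-Rao lower bound (MCRLB) \cite{RichmondH15,FortunatiGGR17} (see \cite{KhatibHTR26} for the class of estimators to which it applies). Elvander, Ding, and Jakobsson \cite[Prop.~2]{ElvanderDJ19} found a closed form for this bound for long signals, and the result reappears in \cite[Prop.~3]{ElvanderJ20} with a remainder $O(N^{-4})$, where $N$ is the number of samples. The proof in \cite{ElvanderDJ19}, which is our point of comparison, treats the pitch, phases, and amplitudes jointly. It shows entry by entry that two information matrices approach arrowhead form, inverts one of them by the Sherman-Morrison-Woodbury formula, and expands the resulting matrix product in signal and residual parts. The effect of the discarded entries on the inverse is not estimated there.

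Here, we replace these steps with a calculation in one variable. As the trial pitch varies, the best harmonic fit moves with velocity $p+q$, where $p$ is due to the change in frequency and $q$ to the change in the complex amplitudes. The numerator of the bound is essentially $\norm{p+q}^2$, whereas the denominator contains the product of $p+q$ and $p-q$. With time measured from the middle of the frame, $p$ and $q$ are nearly orthogonal, and the formula can be read off.

The formula is that of \cite{ElvanderDJ19}, as is the idea of discarding correlations between harmonic orders, and our tools are classical. The link between the curvature of a profile likelihood and the inverse Hessian is found in \cite{Patefield77}, and profile likelihoods under misspecification in \cite{Stafford96}. Differentiating a least squares fit in its non-linear parameter is the basis of variable projection \cite{GolubP73}, and centering time to decouple phase from frequency is familiar from \cite{RifeB74}. Our contribution is the proof obtained by combining them.

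\section{Signal model and harmonic approximation}
Let the waveform
\begin{align}\label{eq:true}
x_t=\sum_{k=1}^K\tilde r_k e^{i\tilde\phi_k+i\tilde\omega_kt},\qquad t=0,\ldots,N-1,
\end{align}
with $\tilde r_k>0$ and distinct frequencies $\tilde\omega_k$, be observed in circular white Gaussian noise of variance $\truevar$. Frequencies and phases are understood modulo $2\pi$. The assumed model consists of the harmonic waveform
\begin{align}\label{eq:model}
\mu_t(\theta)=\sum_{k=1}^K r_ke^{i\phi_k+ik\omega t},
\end{align}
where $\theta=[\,\omega\ \phi_1\ \ldots\ \phi_K\ r_1\ \ldots\ r_K\,]^T$ is real, in noise of the same type with variance $\sigma^2$. We write $\ip{v}{w}=\sum_{t=0}^{N-1}\bar v_tw_t$ and $\norm{v}^2=\ip{v}{v}$, and denote the residual and its energy by
\begin{align*}
\xi=\mu-x,\qquad Q(\theta)=\norm{\xi(\theta)}^2 .
\end{align*}

\section{Pseudo-true parameters and closed-form bounds}
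For these Gaussian models, the quantities of interest are as follows.

\begin{definition}[MCRLB \cite{RichmondH15,ElvanderJ20}]\label{def:mcrlb}
The pseudo-true parameter $\theta_0$ is a minimizer of $Q$, and its first entry, $\omega_0$, is the pseudo-true pitch. With derivatives taken at $\theta_0$, let
\begin{align}\label{eq:AF}
A=-\frac{1}{\sigma^2}\nabla^2Q,\quad
F_{mn}=\frac{2\truevar}{\sigma^4}\re\Big\langle\frac{\partial\mu}{\partial\theta_m},\frac{\partial\mu}{\partial\theta_n}\Big\rangle .
\end{align}
Then, $\mcrlb(\omega_0)=[A^{-1}FA^{-1}]_{11}$.
\end{definition}

These are the matrices of \cite{ElvanderDJ19} in complex notation.\footnote{The additional factor $\truevar$ printed in \cite[Eq.~(9)]{ElvanderDJ19} is already contained in $F$. It is absent from the proof in \cite{ElvanderDJ19}, as well as from \cite[Eq.~(8)]{ElvanderJ20}.} From now on, $\phi_k$ and $r_k\geq0$ denote the entries of $\theta_0$. The definition presupposes that $A$ is invertible. This forces $r_k>0$, since otherwise varying $\phi_k$ would give a line of minimizers of $Q$.

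Introduce the centered time $s_t=t-(N-1)/2$ and the sinusoids
\begin{align*}
a_{k,t}(\omega)=e^{i\phi_k+ik\omega_0t+ik(\omega-\omega_0)s_t}.
\end{align*}
With primes denoting derivatives in $\omega$, and products of sequences taken pointwise, $a_k'=iks\,a_k$ and $a_k''=-k^2s^2a_k$. As $a_{k,t}(\omega)$ equals $e^{ik\omega t}$ up to a factor independent of $t$, the least squares fit of \eqref{eq:model} to $x$ at a given pitch $\omega$ is
\begin{align*}
\mu=\sum_kc_k(\omega)a_k(\omega),\qquad c_k(\omega)\in\mathbb C .
\end{align*}
If the $a_k(\omega_0)$ are linearly independent, the $c_k$ are smooth near $\omega_0$, with $c_k(\omega_0)=r_k$, and we may set
\begin{align*}
p=\sum_kc_ka_k',\quad q=\sum_kc_k'a_k,\quad z=\re\sum_kc_k\ip{\xi}{a_k''}.
\end{align*}
Note that $\xi'=\mu'=p+q$.

\begin{proposition}[Exact MCRLB]\label{prop:exact}
If the $a_k(\omega_0)$ are linearly independent, then, with all terms evaluated at $\omega_0$,
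\begin{align}\label{eq:exact}
\mcrlb(\omega_0)=\truevar\frac{2\norm{p+q}^2}{\left(2\norm p^2-2\norm q^2+2z\right)^2}.
\end{align}
\end{proposition}

\begin{proof}
Let $\theta(\omega)$ be the parameter vector of the fit, which is smooth near $\omega_0$ as $r_k>0$, and let $J(\omega)=Q(\theta(\omega))$. Since the phases and amplitudes are optimal, $\nabla Q(\theta(\omega))=J'(\omega)u$, where $u=[\,1\ 0\ \ldots\ 0\,]^T$. Differentiating at $\omega_0$ gives $-\sigma^2A\theta'=J''u$, where $J''\neq0$ because $\theta'\neq0$. The first column of $A^{-1}$ is thus $-\sigma^2\theta'/J''$, so that
\begin{align}\label{eq:profile}
\mcrlb(\omega_0)=\frac{\sigma^4\,\theta'^TF\theta'}{(J'')^2}=\truevar\frac{2\norm{\mu'}^2}{(J'')^2}.
\end{align}
The normal equations of the fit, and their derivatives, are
\begin{align}\label{eq:normal}
\ip{a_k}{\xi}=0,\qquad\ip{a_k'}{\xi}=-\ip{a_k}{p+q}.
\end{align}
By the first, $J'=2\re\ip{\xi}{p}$ for all $\omega$ near $\omega_0$. By the second,
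\begin{align*}
J''&=2\re\ip{p+q}{p}+2\re\sum_kc_k'\ip{\xi}{a_k'}+2z\\
&=2\re\ip{p+q}{p-q}+2z\\
&=2\norm p^2-2\norm q^2+2z .\qedhere
\end{align*}
\end{proof}

The passage to large $N$ in \cite[Appendix]{ElvanderDJ19} rests on the premise that components of different harmonic orders become uncorrelated. We state it quantitatively: for some $\delta\in(0,\pi]$ and all $k\neq\ell$,
\begin{align}\label{eq:sep}
|k\omega_0-\ell\omega_0|\geq\delta,\qquad|k\omega_0-\tilde\omega_\ell|\geq\delta,
\end{align}
with distances measured modulo $2\pi$. Below, $K$ is fixed and the $\tilde r_k$ are bounded. Otherwise, both $\delta$ and the parameters of \eqref{eq:true} may vary with $N$.

\begin{proposition}[Asymptotic MCRLB]\label{prop:main}
Let $\breve\phi_k=\phi_k-\tilde\phi_k$, $\breve\omega_k=k\omega_0-\tilde\omega_k$, and
\begin{align*}
m_{k,j}=\sum_{t=0}^{N-1}t^j\left(r_k-\tilde r_ke^{-i(\breve\phi_k+\breve\omega_kt)}\right),
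\end{align*}
and define
\begin{align*}
C&=\frac{N(N^2-1)}{6}\sum_kk^2r_k^2,\\
Z&=-2\sum_kk^2r_k\re m_{k,2},\\
D&=2(N-1)\sum_kk^2r_k\re m_{k,1},\\
E&=\frac2N\sum_kk^2|m_{k,1}|^2.
\end{align*}
If \eqref{eq:sep} holds and $\eps=1/(N\delta)\to0$, then
\begin{align}\label{eq:uniform}
\mcrlb(\omega_0)=\frac{\truevar\left(C+E+O(\eps N^3)\right)}{\left(C-E+Z+D+O(\eps N^3)\right)^2}.
\end{align}
If, moreover, the parameters of \eqref{eq:true} do not depend on $N$, then
\begin{align}\label{eq:main}
\mcrlb(\omega_0)=\frac{\truevar(C+E)}{(C-E+Z+D)^2}\,\big(1+O(\eps)\big),
\end{align}
and for fixed $\delta$ and $\truevar$ the additive error is $O(N^{-4})$.
\end{proposition}

\begin{proof}
The proof is given in the appendix.
\end{proof}

\begin{remark}\label{rem:misprint}
Splitting $m_{k,j}$ into real and imaginary parts gives the expressions in \cite[Prop.~2]{ElvanderDJ19}, apart from a misprint in the arXiv version: the summand $k^2r_k\tilde r_k\cos(\breve\phi_k+\breve\omega_kt)$ of $D$ should carry a factor $t$.
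\end{remark}

\begin{remark}\label{rem:labels}
The second condition in \eqref{eq:sep} is used only to replace $\ip{t^ja_k}{\xi}$ by $m_{k,j}$. If $Z$, $D$, and $E$ are formed from $\ip{t^ja_k}{\xi}$ instead, the proposition holds under the first condition alone, with the same proof.
\end{remark}

\section{Examples}
In this section, two examples show that neither the correction of $D$ nor the second condition in \eqref{eq:sep} can be left out. First, let the true and pseudo-true parameters agree. Then $m_{k,j}=0$, and \eqref{eq:main} reduces to $\truevar/C$, the usual asymptotic bound for a harmonic signal, as stated in \cite[Remark~1]{ElvanderDJ19}. Without the factor $t$, one would instead have $D=N(N-1)(N-3)\sum_kk^2r_k^2\sim6C$, and the result would be too small by a factor tending to $49$.

Next, let $K=2$ and $x_t=e^{2it}+e^{it}$, labeled so that $\tilde\omega_1=2$ and $\tilde\omega_2=1$. Here, $\omega_0=1$ and $\xi=0$, so the bound is asymptotic to $\truevar/C$ by Remark~\ref{rem:labels}. However, $m_{k,j}=N^{j+1}/(j+1)+O(N^j)$, so $E$, $Z$, and $D$ equal $3C$, $-4C$, and $6C$ up to $O(N^2)$. Thus, $C-E+Z+D=O(N^2)$, and the closed form has the wrong order of magnitude.

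\appendix
We prove Proposition~\ref{prop:main} by evaluating the terms of \eqref{eq:exact}. All quantities are taken at $\omega_0$.

\begin{proof}
If $\lambda$ is at distance at least $\delta$ from $2\pi\mathbb Z$, the partial sums of $e^{i\lambda t}$ are bounded by $1/|\sin(\lambda/2)|\leq\pi/\delta$. Summation by parts then gives, for $j=0,1,2$,
\begin{align}\label{eq:cross}
\sum_{t=0}^{N-1}t^je^{i\lambda t}=O(N^j/\delta)=O(\eps N^{j+1}),
\end{align}
and hence the same with $s_t$ in place of $t$ in the weight. By \eqref{eq:sep}, this applies to every cross term between different orders below.

In particular, the Gram matrix of the $a_k$ is $N(I+O(\eps))$, so Proposition~\ref{prop:exact} applies for small $\eps$. This matrix maps $(r_k)_k$ to the vector with entries $\ip{a_k}{\mu}=\ip{a_k}{x}=O(N)$. Hence, $r_k=O(1)$ and $m_{k,j}=O(N^{j+1})$. Dropping cross terms, and using $\sum_ts_t^2=N(N^2-1)/12$ and $\sum_ts_t=0$, we obtain for $p=\sum_kikr_ks\,a_k$ and $\xi$ that
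\begin{align}
2\norm p^2&=C+O(\eps N^3),\label{eq:C}\\
\ip{a_k}{p}&=O(\eps N^2),\label{eq:orth}\\
\ip{t^ja_k}{\xi}&=m_{k,j}+O(\eps N^{j+1}).\label{eq:mom}
\end{align}
As $\ip{a_k}{\xi}=0$, the constant terms of $s$ and $s^2$ do not contribute to $\ip{sa_k}{\xi}$ and $\ip{s^2a_k}{\xi}$. These weights may therefore be replaced by $t$ and $t^2-(N-1)t$, respectively. Thus, by \eqref{eq:mom},
\begin{align}
2z&=-2\sum_kk^2r_k\re\ip{s^2a_k}{\xi}\notag\\
&=Z+D+O(\eps N^3),\label{eq:ZD}
\end{align}
and, by \eqref{eq:normal}, \eqref{eq:orth}, and \eqref{eq:mom},
\begin{align*}
\ip{a_k}{q}=ik\ip{sa_k}{\xi}-\ip{a_k}{p}=ik\,m_{k,1}+O(\eps N^2).
\end{align*}
The Gram matrix maps $(c_k')_k$ to $(\ip{a_k}{q})_k$, so $c_k'=ik\,m_{k,1}/N+O(\eps N)$, which is $O(N)$. Consequently,
\begin{align}
2\norm q^2&=2\sum_k\overline{c_k'}\ip{a_k}{q}=E+O(\eps N^3),\label{eq:E}\\
\ip qp&=\sum_k\overline{c_k'}\ip{a_k}{p}=O(\eps N^3).\label{eq:pq}
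\end{align}
Inserting \eqref{eq:C} and \eqref{eq:ZD}--\eqref{eq:pq} in \eqref{eq:exact} proves \eqref{eq:uniform}.

For a fixed signal, Lemma~\ref{lem:order} shows that $C+E$ and $C-E+Z+D$ are both of exact order $N^3$. This turns \eqref{eq:uniform} into \eqref{eq:main}, with a leading term of order $N^{-3}$. For fixed $\delta$, the additive error is then $O(N^{-4})$.
\end{proof}

The following lemma is not needed to derive the formula. It verifies that the leading terms do not cancel, a point left implicit in \cite{ElvanderDJ19}. It also shows that $E$, $Z$, and $D$ can matter to leading order only if the signal varies with $N$, for instance with inharmonicities of order $1/N$, a case covered by \eqref{eq:uniform}.

\begin{lemma}\label{lem:order}
Under the assumptions for \eqref{eq:main}, $C$ is of exact order $N^3$, whereas $E$, $Z$, and $D$ are $o(N^3)$.
\end{lemma}

\begin{proof}
The optimal residual energy $\norm x^2-\norm\mu^2$ is at most that left by projecting $x$ on the harmonic waveform $b_t=e^{i\tilde\omega_1t}$. Hence,
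\begin{align*}
N\Big(\sum_kr_k\Big)^2\geq\norm\mu^2\geq\frac{|\ip bx|^2}{N}=N\tilde r_1^2+O(1),
\end{align*}
which, together with $r_k=O(1)$, proves the claim for $C$.

It remains to show that $m_{k,j}=o(N^{j+1})$. By compactness, it suffices to do so along subsequences on which $\omega_0$ has a limit $\omega_*$. Write $x=h+g$, where $h$ collects the components of \eqref{eq:true} with frequencies among $\omega_*,\ldots,K\omega_*$. The frequencies of $g$ eventually keep a fixed distance from those of $h$ and of the $a_k$, so \eqref{eq:cross} applies to these pairs with a constant in place of $\delta$. As $h$ is of the form \eqref{eq:model}, optimality gives $\norm{\mu-h-g}^2\leq\norm g^2$, that is,
\begin{align*}
\norm{\mu-h}^2\leq2\re\ip{\mu-h}{g}=O(1).
\end{align*}
By the Cauchy-Schwarz inequality and \eqref{eq:cross},
\begin{align*}
\ip{t^ja_k}{\xi}=\ip{t^ja_k}{\mu-h}-\ip{t^ja_k}{g}=O(N^{j+1/2}),
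\end{align*}
and \eqref{eq:mom} completes the proof.
\end{proof}

\end{document}
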